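# Computable Predictions Learn as Many Sequences as Algorithmic Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic probability predicts every computable sequence with finite total log loss, whereas every computable prediction fails on some computable sequence. We ask whether algorithmic probability learns *more* sequences or only *other* sequences. List the sequences learned by a prediction in order of increasing loss. We prove that some polynomial-time prediction has a strictly smaller loss than algorithmic probability at every position of the list. It follows that every sufficiently general computable prediction is the measure part of algorithmic probability, up to a constant factor and a relabelling of the sequences.

We also determine, up to a constant factor, the number of sequences learned with loss at most $k$. Finally, we construct a polynomial-time prediction that dominates every computable prediction after a computable recoding of the data.

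**Keywords:** Algorithmic probability · Computable prediction · Atoms of semi-measures · Monotone complexity

## 1 Introduction

A learner that is certain about one continuation of the data must give up others. How many regularities can it learn within a given loss? Does an ideal learner do better in this respect than one that we can run?

The standard ideal learner is Solomonoff's algorithmic probability [18], given by an optimal c.e. semi-measure $M$. It has finite total loss on every computable sequence. By diagonalization, no computable prediction has this property; see [19] for a discussion. Miyabe [13] therefore proposed to study the properties of all *sufficiently general* computable predictions, meaning all those that dominate a suitable computable measure. He showed that each computable sequence is learned by all sufficiently general predictions, although each computable prediction misses some computable sequence. That paper and its sequel [14] study the errors in one fixed environment.

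Here we fix the prediction and consider everything it learns. Our main result (Theorem 3.1) gives a polynomial-time measure whose $j$-th best predicted sequence has a smaller loss than the $j$-th best predicted sequence of $M$, for every $j$. Thus the advantage of $M$ lies entirely in which sequences it learns. This settles the question of [13] for all properties that ignore constant factors and the names of sequences. Such a property holds for all sufficiently general predictions exactly when it holds for the measure part of $M$ (Theorem 3.2).

The difficulty is that a c.e. semi-measure can collect small pieces of mass on one path over time. A computable measure can never reunite pieces that it has separated. For finite strings, a similar difficulty causes the unbounded gap between monotone complexity and $-\log M$ found by Gács [9] and enlarged by Day [6]. We show that the gap disappears when infinite sequences are counted (Corollary 4.3).

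The closest earlier work on counting is Chaitin's estimate of the number of c.e. sets of given program size or entropy [5]. For several plain complexities of computable sequences, the number of sequences of complexity at most $k$ is $\Theta(2^k)$ [8,20]. Atoms of computable measures and of c.e. semi-measures are studied in [1,3,15]. To our knowledge, the numbers of atoms in these two classes have not been compared.

Sect. 2 fixes the notation. In Sect. 3 we compare computable predictions with algorithmic probability. In Sect. 4 we count the learned sequences. In Sect. 5 we consider relabellings that are computable.

## 2 Preliminaries

### 2.1 Measures and Generality

For background, see [7,12,17]. The empty string is $\lambda$, and logarithms are to base 2. For $X\in2^\omega$ we write $X_{\le n}=X_1\cdots X_n$ and $X_{<n}=X_{\le n-1}$. The cylinder of a string $\sigma$ is $[\sigma]$. The uniform measure is $u$, and the point mass on $X$ is $\mathbf 1_X$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$ for large arguments.

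A *semi-measure* is a function $\mu:2^{<\omega}\to[0,1]$ with $\mu(\sigma)\ge\mu(\sigma0)+\mu(\sigma1)$. It is *c.e.* if its values are uniformly left-c.e., that is, computably approximable from below. We say that $\xi$ *m-dominates* $\mu$ if $\mu\le C\xi$ for some constant $C$. For measures, this inequality extends to all Borel sets. Fix a c.e. semi-measure $M$ that m-dominates all c.e. semi-measures. As in [13], we do not normalize it.

A *computable prediction* is a computable probability measure. A property holds for *all sufficiently general* computable predictions if there is a computable prediction $\nu$, called a *witness*, such that the property holds for every computable prediction m-dominating $\nu$.

A measure $\nu$ is *polynomial-time* if $\nu(\sigma)$ can be computed within $2^{-i}$ in time polynomial in $|\sigma|+i$. The measures in Theorems 3.1 and 5.1 also m-dominate $u$, so their conditional probabilities can be approximated in polynomial time as well.

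### 2.2 Losses and Atoms

For a semi-measure $\mu$, the *weight* of $X\in2^\omega$ is $\mu(X)=\lim_n\mu(X_{\le n})$. The *loss* of $\mu$ on $X$ is
$$-\log\mu(X)=-\log\mu(\lambda)-\sum_{n\ge1}\log\mu(X_n|X_{<n}).$$
If the loss is finite, we say that $X$ is an *atom* of $\mu$, or that $\mu$ *learns* $X$. For positive $\mu$, this is equivalent to the condition $\sum_n(1-\mu(X_n|X_{<n}))<\infty$ of [13, Corollary 4.1]. The atoms of a c.e. semi-measure are computable [3].

The weights sum to at most 1. Let $p_1(\mu)\ge p_2(\mu)\ge\cdots$ list the weights of the atoms with multiplicity, followed by zeros if there are only finitely many. Let
$$N_\mu(k)=\#\{X\in2^\omega:\mu(X)\ge2^{-k}\}$$
be the number of sequences learned with loss at most $k$.

The *total error* of a positive semi-measure $\xi$ with respect to a probability measure $\mu$ is
$$E(\mu\|\xi)=\lim_nE_n(\mu\|\xi),\qquad E_n(\mu\|\xi)=\sum_{|\sigma|=n}\mu(\sigma)\log\frac{\mu(\sigma)}{\xi(\sigma)}.$$
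The limit exists, possibly infinite, because $E_n-E_{n-1}\ge0$ is the expected KL-divergence of the $n$-th prediction. If $\xi$ is a measure, then $E(\mu\|\xi)$ is the relative entropy $\int\log(d\mu/d\xi)\,d\mu$, understood as $\infty$ unless $\mu\ll\xi$ [10].

The *measure part* of $M$ is the measure
$$\overline M(\sigma)=\inf_{n\ge|\sigma|}\ \sum_{\tau\succeq\sigma,\ |\tau|=n}M(\tau);$$
see [3]. It m-dominates $u$. Since $M(X)\le\overline M(X_{\le n})\le M(X_{\le n})$, it gives each sequence the same weight as $M$ does. In particular, $\sum_jp_j(M)<1$.

### 2.3 Complexity

Let $K$ be prefix-free complexity, and let $K'$ be its relativization to the halting problem $\emptyset'$. By the coding theorem, every summable, non-negative, uniformly left-c.e. sequence is $O(2^{-K(k)})$. We use this and the following result relative to $\emptyset'$ as well.

**Theorem 2.1 ([2]; see [4] for this form).** *If a computable sequence $(r_k)_k$ of non-negative rationals has a finite Martin-Löf random sum, then $\limsup_kr_k2^{K(k)}>0$.*

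For each computable prediction $\nu$, monotone complexity $Km$ satisfies
$$-\log M(\sigma)-O(1)\le Km(\sigma)\le-\log\nu(\sigma)+O(1);\tag{1}$$
see [17, Chap. 5]. For $X\in 2^\omega$, let $Km(X)=\sup_nKm(X_{\le n})$.

## 3 Comparison with Algorithmic Probability

### 3.1 Comparison Results

**Theorem 3.1.** *Let $\mu$ be a c.e. semi-measure with $\sum_jp_j(\mu)<1$, for example $\mu=M$. For every $D\ge1$, there is a polynomial-time probability measure $\nu$, m-dominating $u$, such that*

*(i) $p_j(\nu)>p_j(\mu)$ for every $j$ with $p_j(\mu)>0$;*

*(ii) $p_j(\nu)\ge D\,p_j(\mu)$ for all but finitely many $j$.*

Notice that (i) has no multiplicative constant. For $\mu=M$, the constant $D$ in (ii) cannot be replaced by an unbounded function of $j$, because $M$ m-dominates $\nu$. The hypothesis excludes only a trivial case: if the weights sum to 1, then $\mu$ is a c.e. probability measure, and so it is already computable.

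For a Borel map $\varphi$, let $\varphi_*\mu$ denote the image of the measure $\mu$.

**Theorem 3.2.** *For all sufficiently general computable predictions $\xi$, there are a Borel bijection $\varphi:2^\omega\to2^\omega$ and a constant $C$ such that*
$$C^{-1}\,\overline M(B)\le\xi(\varphi(B))\le C\,\overline M(B)\tag{2}$$
*for all Borel sets $B$. Moreover, for every probability measure $\mu$,*
$$E(\mu\|M)-\log C\le E(\varphi_*\mu\|\xi)\le E(\mu\|M)+\log C.\tag{3}$$

This gives a zero-one law. Suppose that a property of finite measures is invariant under Borel bijections and under mutual m-domination. If $\overline M$ has the property, then all sufficiently general computable predictions have it. Otherwise, all sufficiently general computable predictions lack it.

The bijection $\varphi$ cannot be computable, since pulling $\xi$ back would then give a computable prediction that learns every computable sequence.

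### 3.2 Tails

We pass from semi-measures to measures through the following objects.

**Definition 3.3.** A *tail* is a non-increasing, uniformly left-c.e. sequence $T:\omega\to[0,1]$. We write $\Delta T(k)=T(k)-T(k+1)$.

The next lemma is the main step. It avoids any attempt to approximate the individual atoms. We pay $2^{-k}$ for each sequence that we choose to list, and we pay the $\mu$-mass that leaves the listed sequences. The least total cost is approximable from below. Its decrease when the price is halved bounds the number of atoms.

**Lemma 3.4.** *For every c.e. semi-measure $\mu$, there is a tail $T$ such that $N_\mu(k)\le2^{k+1}\Delta T(k)$ for all $k$.*

*Proof.* For a finite set $S\subseteq2^\omega$, let $\partial S$ be the set of minimal strings that are not prefixes of any member of $S$. This set is prefix-free, and $\partial\emptyset=\{\lambda\}$. Define
$$F(S)=\sum_{\tau\in\partial S}\mu(\tau),\qquad c_k(S)=2^{-k}|S|+F(S),\qquad T(k)=\inf_Sc_k(S).$$
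Then $T$ is non-increasing and $0\le T(k)\le c_k(\emptyset)\le1$.

We first claim that, for $X\notin S$,
$$F(S\cup\{X\})\le F(S)-\mu(X).\tag{4}$$
Exactly one prefix $X_{\le m}$ of $X$ lies in $\partial S$. The set $\partial(S\cup\{X\})$ is obtained by replacing this prefix with the strings $X_{<n}\overline{X_n}$ for $n>m$, where $\overline b=1-b$. For every $l\ge m$, the semi-measure inequality gives
$$\mu(X_{\le m})\ge\mu(X_{\le l})+\sum_{m<n\le l}\mu(X_{<n}\overline{X_n}).$$
Letting $l\to\infty$ proves (4).

Given $S$, let $S'$ be obtained by adding to $S$ all sequences of weight at least $2^{-k}$. By (4), none of these additions increases $c_k$. Since $|S'|\ge N_\mu(k)$, we have
$$T(k+1)\le c_{k+1}(S')=c_k(S')-2^{-k-1}|S'|\le c_k(S)-2^{-k-1}N_\mu(k).$$
Taking the infimum over $S$ gives the required inequality.

It remains to show that $T$ is uniformly left-c.e. A set with more than $2^k$ elements has cost greater than 1. Hence
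$$T(k)=\min_{0\le j\le2^k}\Big(j2^{-k}+\inf_{X^1,\dots,X^j}F(\{X^1,\dots,X^j\})\Big).$$
Repetitions in a tuple are harmless, since they only overstate the cost of the corresponding set.

Let $\mu_s$ be a computable non-decreasing approximation of $\mu$ by non-negative rationals. For fixed $j$, put
$$F_s(X^1,\dots,X^j)=\sum\big\{\mu_s(\tau):\tau\in\partial\{X^1,\dots,X^j\},\ |\tau|\le s\big\}.$$
This depends only on the first $s$ bits of each argument. Thus $F_s$ is continuous, and $\min F_s$ is a rational computable from $j$ and $s$. Moreover, $F_s$ increases pointwise to $F$. If $q<\inf F$, then the increasing open sets $\{F_s>q\}$ cover the compact space $(2^\omega)^j$, so $\min F_s>q$ for some $s$. Therefore $\inf F=\sup_s\min F_s$, which is left-c.e. uniformly in $j$. □

For the converse, we output zeros while waiting for a computation. This is a familiar way to create atoms; see [15] and [1, Lemma 3.4].

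**Lemma 3.5.** *For every tail $T$, there is a polynomial-time probability measure $\nu_T$ that has at least $\lfloor2^{k+1}\Delta T(k)\rfloor$ atoms of weight $2^{-k-1}$, for each $k$. All its atoms end in $0^\omega$.*

*Proof.* For a string $\rho$, let $0.\rho=\sum_i\rho_i2^{-i}$. Fix a machine that accepts the c.e. set
$$W=\{\rho:0.\rho<T(|\rho|)\}.$$
Let $\nu_T$ be the distribution of the output of the following process. Its state is a string $\rho$, initially $\lambda$. At time $n$, if the machine accepts $\rho$ within $n$ steps, the process outputs a fair random bit $b$ and changes its state to $\rho b$. Otherwise it outputs 0 and keeps its state.

Given $\sigma$, we can decide in polynomial time whether $\sigma$ is a possible output and, if so, find the resulting state $\rho$. In that case $\nu_T(\sigma)=2^{-|\rho|}$. Hence $\nu_T$ is polynomial-time. A run that uses infinitely many random bits produces a sequence of weight 0, so every atom ends in $0^\omega$.

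Suppose that $|\rho|=k+1$ and $T(k+1)\le0.\rho<T(k)$. Then $\rho\notin W$. Each proper prefix $\pi$ of $\rho$ is in $W$, because $0.\pi\le0.\rho<T(k)\le T(|\pi|)$. So the run with random bits $\rho$ reaches the state $\rho$ and stays there. Its output is an atom of weight $2^{-k-1}$. Different strings $\rho$ give different atoms, since the output determines the states. Finally, the interval $[T(k+1),T(k))$ contains at least $\lfloor2^{k+1}\Delta T(k)\rfloor$ multiples of $2^{-k-1}$. □

Together, the two lemmas turn a c.e. semi-measure $\mu$, uniformly, into a polynomial-time measure $\nu$ with $N_\nu(k+1)\ge N_\mu(k)$ for all $k$. We remove the extra bit by using a rational approximation of the limit of the tail.

### 3.3 Proof of Theorem 3.1

*Proof.* Write $p_j=p_j(\mu)$. Choose a rational $\epsilon>0$ with $\sum_jp_j<1-\epsilon$, and $r\in\omega$ with $\epsilon2^{r-2}\ge D$. Let $T$ be the tail from Lemma 3.4. Choose a rational $q\le\lim_kT(k)$ and an integer $k_0\ge r$ such that $T(k_0)\le q+2^{-r}$. Then
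$$T'(k)=2^r\big(T(\max\{k+r,k_0\})-q\big)$$
is a tail. For $k\ge k_0$, we have
$$2^{k-r+1}\Delta T'(k-r)=2^{k+1}\Delta T(k)\ge N_\mu(k).$$
By Lemma 3.5, the measure $\nu_{T'}$ has at least $N_\mu(k)$ atoms of weight $2^{r-k-1}$ for each such $k$.

Let $J=N_\mu(k_0)$. Suppose that $j>J$ and $p_j>0$, and let $k$ be least with $p_j\ge2^{-k}$. Then $k>k_0$, $N_\mu(k)\ge j$ and $p_j<2^{-k+1}$. Hence
$$\epsilon\,p_j(\nu_{T'})\ge\epsilon2^{r-k-1}>\epsilon2^{r-2}p_j\ge Dp_j.\tag{5}$$

For $j\le J$, choose rationals $q_j>p_j$ with $\sum_{j\le J}q_j<1-\epsilon$. Define
$$\nu=\epsilon\,\nu_{T'}+\sum_{j\le J}q_j\mathbf 1_{0^j1^\omega}+\Big(1-\epsilon-\sum_{j\le J}q_j\Big)u.$$
This is a polynomial-time probability measure that m-dominates $u$. For $j\le J$, the $j$ sequences $01^\omega,\dots,0^j1^\omega$ all have weight greater than $p_j$, which gives (i). For $j>J$, both assertions follow from (5). □

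### 3.4 Proof of Theorem 3.2

*Proof.* As a witness, take $\nu$ from Theorem 3.1 with $\mu=M$. Let $\xi$ be a computable prediction m-dominating $\nu$. Since $M$ m-dominates $\xi$, the ratios $p_j(\xi)/p_j(\overline M)$ are bounded away from 0 and $\infty$. Both measures have infinitely many atoms. List them by non-increasing weight, and let $\varphi$ send the $j$-th atom of $\overline M$ to the $j$-th atom of $\xi$.

Both measures m-dominate $u$. After the atoms are removed, each is therefore a non-zero, finite, atomless measure on a standard Borel space. Any two such spaces are Borel isomorphic by a map that preserves the normalized measures [11, Theorem 17.41]. Extending $\varphi$ by such a map gives (2).

Next we show that $E(\mu\|M)=E(\mu\|\overline M)$. The inequality $\le$ follows from $\overline M\le M$. For $m\ge n$, the log-sum inequality gives
$$E_m(\mu\|M)\ge\sum_{|\sigma|=n}\mu(\sigma)\log\frac{\mu(\sigma)}{\sum_{\tau\succeq\sigma,\,|\tau|=m}M(\tau)}.$$
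Letting $m\to\infty$ and then $n\to\infty$ gives the inequality $\ge$.

Relative entropy is invariant under Borel bijections, so $E(\mu\|M)=E(\varphi_*\mu\|\varphi_*\overline M)$. By (2), replacing $\varphi_*\overline M$ with $\xi$ changes this value by at most $\log C$. This proves (3). □

## 4 The Number of Learned Sequences

All tails can be listed effectively as $T_0,T_1,\dots$. To do so, list all uniformly left-c.e. sequences $(a_k)_k$ in $[0,1]$ and replace $a_k$ by $\sup_{i\ge k}a_i$. Put
$$T_*=\sum_e2^{-e-1}T_e,\qquad w=\Delta T_*.$$
Then $T_*$ is a tail, and $\Delta T=O(w)$ for every tail $T$. The function $w$ is an analogue, for the order on $\omega$, of Schmidhuber's universal cumulatively enumerable measure [16].

**Theorem 4.1.** *For all sufficiently general computable predictions $\xi$,*
$$N_\xi(k)\asymp N_M(k)\asymp2^kw(k).$$

*Proof.* The sequences $T_*(k+1)$ and $T_*(\max\{k-1,0\})$ are tails, so $w(k+1)\asymp w(k)$. The sequence $1/(k+1)$ is a tail, so $2^kw(k)\to\infty$.

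Let $\xi$ be any c.e. semi-measure that m-dominates $\nu_{T_*}$. This includes the case $\xi=M$. Lemma 3.4 gives $N_\xi(k)=O(2^kw(k))$. If $\nu_{T_*}\le2^c\xi$ with $c\in\omega$, then Lemma 3.5 gives
$$N_\xi(k+1+c)\ge\lfloor2^{k+1}w(k)\rfloor.$$
The lower bound now follows from the two properties of $w$. □

The next theorem locates this number between the usual complexity bounds.

**Theorem 4.2.** *For $\xi=M$ and for all sufficiently general computable predictions $\xi$,*
$$\lim_k\frac{N_\xi(k)}{2^{k-K(k)}}=\infty,\qquad 0=\liminf_k\frac{N_\xi(k)}{2^{k-K'(k)}}<\limsup_k\frac{N_\xi(k)}{2^{k-K'(k)}}<\infty.$$

*Proof.* By Theorem 4.1, we may replace $N_\xi(k)$ by $2^kw(k)$.

For the first assertion, we use Dini's method of slowing down a convergent series. Let $R(k)=\sum_{i\ge k}2^{-K(i)}$. Then $\sqrt R$ is a tail, and
$$\sqrt{R(k)}-\sqrt{R(k+1)}\ge\frac{2^{-K(k)}}{2\sqrt{R(k)}}.$$
Since $R(k)\to0$, we obtain $w(k)2^{K(k)}\to\infty$.

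The sequence $w$ is summable and $\emptyset'$-computable, so $w(k)=O(2^{-K'(k)})$. Given $r\ge1$, the oracle $\emptyset'$ can find $k_r\ge r$ with $w(k_r)<2^{-r}$. Then $K'(k_r)\le2\log r+O(1)$, so the lower limit is 0.

It remains to show that the upper limit is positive. Let $\Omega'\in(0,1)$ be left-c.e. and Martin-Löf random, both relative to $\emptyset'$. Let $(q_i)_i$ be a computable list of $\mathbb Q\cap[0,1]$. The relation $q_i>1-\Omega'$ is $\Sigma^0_2$. Hence there are uniformly c.e. sets $V_i$ such that $V_i$ is finite exactly when $q_i>1-\Omega'$. Define
$$T(k)=\min\big(\{1\}\cup\{q_i:i<k,\ |V_i|<k\}\big).$$
The set on the right grows with $k$, and it shrinks as the sets $V_i$ are enumerated. So $T$ is a tail. Also $T(0)=1$ and $\lim_kT(k)=1-\Omega'$. Thus $\Delta T$ is a $\emptyset'$-computable sequence of non-negative rationals with sum $\Omega'$. Theorem 2.1 relative to $\emptyset'$ gives $\limsup_k\Delta T(k)2^{K'(k)}>0$. Since $\Delta T=O(w)$, the proof is complete. □

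By the coding theorem, only $O(2^{k-K(k)})$ numbers $e$ satisfy $K(e)\le k$, because $\sum_k2^{-k}\#\{e:K(e)\le k\}\le2$. So, among the sequences that a sufficiently general prediction learns with loss at most $k$, the proportion having a program of complexity at most $k$ tends to 0.

Relativizing the first assertion gives a $\emptyset'$-computable measure $\mu$ with $N_\mu(k)/N_M(k)\to\infty$. Hence "c.e." cannot be weakened to "computable in the limit" in Theorem 3.1.

**Corollary 4.3.** *We have*
$$\#\{X\in2^\omega:Km(X)\le k\}\asymp\#\{X\in2^\omega:-\log M(X)\le k\}.$$

*Proof.* By (1), the left side lies between $N_{\nu_{T_*}}(k-c)$ and $N_M(k+c)$ for some constant $c$. Apply Theorem 4.1 and $w(k+1)\asymp w(k)$. □

## 5 Computable Recodings

A *recoding* is a computable homeomorphism $h:2^\omega\to2^\omega$. Its inverse is also a recoding, and $h_*$ preserves the computability of measures. No computable prediction m-dominates all the others. Up to a recoding, however, one does.

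**Theorem 5.1.** *There is a polynomial-time probability measure $\nu$ such that, for every computable prediction $\mu$, there is a recoding $h$ for which $\nu$ m-dominates $h_*\mu$.*

The proof pads the data by the running time of $\mu$, as in Solovay's computable upper bound for $K$ (see [2]). Padding alone gives only an embedding. The additional work is to make the map onto.

*Proof.* Let $(f_e)_e$ be a standard list of the partial computable functions from $2^{<\omega}$ to $\mathbb Q\cap(0,1)$. A total such function $f$ defines a measure $\mu_f$ by $\mu_f(1|\sigma)=f(\sigma)$. Put $\delta_n=2^{-n-1}$, so that $\prod_{n\ge1}(1-\delta_n)\ge1/2$.

Every computable prediction $\mu$ is m-dominated by some $\mu_f$. Indeed, the conditional probabilities of $\mu'=(\mu+u)/2$ are uniformly computable reals in $(0,1)$. We can therefore choose $f$ with $\mu_f(b|\sigma)\ge(1-\delta_{|\sigma|+1})\mu'(b|\sigma)$ for both bits $b$. Then $\mu_f\ge\mu/4$.

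*Construction.* For each $f=f_e$, total or not, we define a probability measure $\nu_f$ in rounds $r=1,2,\dots$. Round $r$ starts after position $n_r$, where $n_1=0$. It consists of a *waiting block* of length $t_r\ge1$ and a *coding block* of length $r$. Thus $n_{r+1}=n_r+t_r+r$.

At a waiting position $n$, the conditional probability of 1 is $\delta_n$, whatever the past. Let $\gamma_r\in[1/2,1]$ be the product of $1-\delta_n$ over the waiting positions $n\le n_r$.

During the waiting block, a machine that is given the data of the earlier rounds performs one step of the following task per position. The block ends when the task is finished.

(a) Find a partition $(P_\tau)_{|\tau|=n_r}$ of $2^\omega$ into non-empty clopen sets, by the method below, such that
$$\gamma_r\,\mu_f(P_\tau)\le\nu_f(\tau).\tag{6}$$

(b) Partition each $P_\tau$ into $2^r$ non-empty clopen sets $P_{\tau,\rho}$, indexed by the strings $\rho$ of length $r$, each contained in a cylinder of length $r$. To do so, intersect $P_\tau$ with these cylinders and split the non-empty pieces further.

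(c) Write out the table of the rationals $\mu_f(P_{\tau,\rho})/\mu_f(P_\tau)$.

If the task is never finished, all remaining positions are waiting positions. Otherwise the coding block is defined by
$$\nu_f(\tau v\rho)=\nu_f(\tau v)\,\frac{\mu_f(P_{\tau,\rho})}{\mu_f(P_\tau)}\qquad(|\tau|=n_r,\ |v|=t_r,\ |\rho|=r).$$
For each $\tau$, these ratios are positive and sum to 1. This is so even for partial $f$, because a finished computation agrees with that for any total extension of $f$.

In (a), round 1 uses $P_\lambda=2^\omega$. Round $r+1$ partitions each $P_{\tau,\rho}$ into sets $P_{\tau v\rho}$ with $|v|=t_r$. For the strings $v\ne0^{t_r}$, search for pairwise disjoint cylinders $P_{\tau v\rho}\subseteq P_{\tau,\rho}$ that do not cover $P_{\tau,\rho}$ and satisfy $\mu_f(P_{\tau v\rho})\le\nu_f(\tau v\rho)$. If $f$ is total, the search succeeds. Indeed, the bounds are positive, and a non-empty clopen set contains an infinite sequence of disjoint cylinders, whose measures must tend to 0. Let $P_{\tau0^{t_r}\rho}$ be the rest of $P_{\tau,\rho}$. This set also satisfies (6), because
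$$\nu_f(\tau0^{t_r}\rho)=\nu_f(\tau)\,\frac{\gamma_{r+1}}{\gamma_r}\,\frac{\mu_f(P_{\tau,\rho})}{\mu_f(P_\tau)}\ge\gamma_{r+1}\,\mu_f(P_{\tau,\rho}).$$

*Verification.* Suppose that $f$ is total, so that every round is finished. The partitions in (a) are nested. Define $h(X)$ to be the unique $Y$ such that $X\in P_{Y_{\le n_r}}$ for all $r$. Then $h$ is computable. It is injective because each $P_\tau$ in round $r+1$ lies in a cylinder of length $r$. It is surjective because a nested sequence of non-empty compact sets has non-empty intersection. So $h$ is a recoding. By (6),
$$h_*\mu_f(\tau)=\mu_f(P_\tau)\le2\nu_f(\tau)$$
whenever $|\tau|=n_r$. By additivity, $h_*\mu_f\le2\nu_f$ on all strings.

To compute $\nu_{f_e}(\sigma)$, simulate the construction up to position $|\sigma|$. The tables written so far have total length at most $|\sigma|$. The value is a product of at most $|\sigma|$ factors, each of which is $\delta_n$, $1-\delta_n$, or a sum of table entries. It can thus be computed exactly in time polynomial in $e+|\sigma|$. Therefore
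$$\nu=\tfrac12u+\sum_{e\ge0}2^{-e-2}\nu_{f_e}$$
is polynomial-time, and it has the required property. □

In [13], the witness depends on the property, and the question of its computational cost is raised. For properties that do not depend on the coding, one efficient witness suffices.

**Corollary 5.2.** *Suppose that a property is invariant under recodings and holds for all sufficiently general computable predictions. Then the measure $\nu$ of Theorem 5.1 is a witness for it.*

*Proof.* Let $\mu$ be any witness, and choose $h$ by Theorem 5.1. If a computable prediction $\xi$ m-dominates $\nu$, then $(h^{-1})_*\xi$ is computable and m-dominates $\mu$. So it has the property, and hence so does $\xi$. □

In particular, any two sufficiently general predictions m-dominate each other after suitable recodings. By analogy with Myhill's isomorphism theorem, one might expect a single recoding to work in both directions. This is false, and the zero-one law of Sect. 3 fails for recodings.

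**Proposition 5.3.** *Every computable prediction $\xi$ is m-dominated by computable predictions $\xi_0$ and $\xi_1$ such that, for no recoding $h$, the measures $h_*\xi_0$ and $\xi_1$ m-dominate each other.*

*Proof.* Consider the property that some atom has computable weight. It is invariant under recodings. An atom $A$ of a computable measure $\eta$ is computable. So $\eta(A)$ is computable if and only if one can compute, from $i$, an $n$ with $\eta([A_{\le n}]\setminus\{A\})\le2^{-i}$. Hence the property is also invariant under mutual m-domination of computable measures.

By diagonalization [13, Remark 4.2], there is a computable $B$ with $\xi(B)=0$. Then $\xi_0=(\xi+\mathbf 1_B)/2$ has an atom of weight $1/2$.

For $\xi_1$ we adapt the mixture in [13, Theorem 4.3]. Let $(a_n)_{n\ge0}$ be a computable sequence of positive rationals whose sum $\alpha<1$ is not computable. With probability $a_n$, draw $n$ bits from $\xi$ and continue with fair random bits. With probability $1-\alpha$, draw the whole sequence from $\xi$. The resulting measure is
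$$\xi_1(\sigma)=\sum_{n<|\sigma|}a_n\,\xi(\sigma_{\le n})\,2^{n-|\sigma|}+\Big(1-\sum_{n<|\sigma|}a_n\Big)\xi(\sigma).$$
It is computable and m-dominates $\xi$. Each of its atoms $A$ has weight $(1-\alpha)\xi(A)$, where $\xi(A)$ is positive and computably approximable from above. If this weight were computable, then $1-\alpha$ would be left-c.e., and so $\alpha$ would be computable. Thus $\xi_0$ has the property and $\xi_1$ does not. □

Theorem 3.2 reaches algorithmic probability by a Borel bijection, while Theorem 5.1 reaches every computable prediction by a computable homeomorphism. We leave open the intermediate question of whether some computable prediction m-dominates $h_*\overline M$ for a non-computable homeomorphism $h$.
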